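\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{The Critical Batch Size of Hard Negative Mining\\via Gaussian Harmonic Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Triplet Loss with hard negative mining is a standard way to train embeddings. Its best-known failure is network collapse, in which all inputs receive the same embedding. Xu et al.\ conjectured that collapse occurs when the batch size $N$ is much larger than the embedding dimension $n$, and not otherwise. We find the true threshold in the Gaussian identity model, with no restriction on the architecture or the input dimension. Let $I_n$ be the mutual information between the $n$ most informative coordinates of two samples from one class. For subexponential batches, and when no coordinate dominates, the threshold is $\log N=I_n$. Below it, a normalized linear map has vanishing loss. Above it, the collapsed networks are the only minimizers among all measurable maps. For equally informative coordinates, doubling $n$ therefore squares the critical batch size. Above the threshold, stochastic gradient descent on a linear last layer collapses from every initialization, and for polynomial batches, forbidding collapse by fixing the spread produces optimizers with almost no class alignment. For arbitrary data we give general sufficient conditions for collapse, and we show that the worst-case threshold at the exponential scale is the size of an optimal spherical code.
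\end{abstract}

\section{Introduction}
Deep metric learning trains a network to place samples of one class close together in $\R^n$ and samples of different classes far apart. The Triplet Loss \citep{schroff} does so by comparing an anchor's distance to a positive sample with its distance to a negative sample. In the batch-hard form of the loss \citep{hermans}, each anchor uses the farthest positive and the nearest negative in its batch.

This rule sometimes gives excellent embeddings and sometimes gives a constant function. A practitioner would like to know which outcome to expect from the batch size $N$, the dimension $n$, and the data. In this paper we answer that question for the standard Gaussian model of identity data. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between two samples of a class, and put
\begin{equation}\label{eq:In}
I_n=\frac12\sum_{i=1}^n\log\frac1{1-\rho_i^2}.
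\end{equation}
Write $\mathcal L$ for the batch-hard loss with margin $\alpha$, so that a collapsed network has loss $\alpha$. Under the conditions (\ref{eq:regime}) below, \textbf{Theorems \ref{thm:collapse}} and \textbf{\ref{thm:learn}} give, for every fixed $\epsilon\in(0,1)$ and large $n$,
\begin{equation}\label{eq:headline}
\inf_f\mathcal L(f)=
\begin{cases}
o(\alpha)&\text{if }\log N\le(1-\epsilon)I_n,\\
\alpha,\text{ attained only by collapsed networks}&\text{if }\log N\ge(1+\epsilon)I_n.
\end{cases}
\end{equation}
The infimum ranges over measurable maps into $\R^n$, so added depth or width cannot move the threshold. We then derive consequences for training and for other data distributions.

\section{Literature Review}
The empirical record is divided. \citet{schroff} saw collapse with the hardest negatives and batches of thousands, and turned to semi-hard mining. \citet{hermans} obtained their best results from the hardest triplets in batches of $72$. Both used $n=128$.

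\citet{xu22} proposed to reconcile these findings through the ratio of $N$ to $n$. They related the hard-mined loss to the distance from the nearest zero-loss embedding, observed in a toy example that this embedding can be collapsed, and hypothesized failure exactly when $N\gg n$. The conference version adds experiments \citep{xu24}. Their hypothesis is our starting point.

Other theory addresses neighboring questions. \citet{wu} and \citet{xuan} examine the gradients produced by hard triplets. \citet{levi} prove that label noise makes each \emph{class} shrink to a point. \citet{robinson} and \citet{jiang} describe optimal embeddings under hard negative sampling for finitely many classes, and obtain ball packings and equiangular frames. \citet{arvanitakis} construct triplet sets on which every embedding of too small a dimension has accuracy near $1/2$. To our knowledge, no earlier result locates the batch size at which the constant network becomes optimal.

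The form of our threshold has precedents in information theory. Mutual information limits the number of distinguishable codewords \citep{shannon} and of identifiable individuals \citep{willems}, and the first line of (\ref{eq:headline}) is a random coding argument of this kind. Linear encoders are also optimal in the Gaussian information bottleneck \citep{chechik}. These results do not give the second line, because a bound on dimension is not a bound on information. A measurable map into $\R^n$ can be injective, and the information in the data can be arbitrarily larger than $I_n$. Moreover, exact collapse requires ruling out every improvement over the constant network, however small.

\section{Background and Definitions}
A class $y$ is drawn from an atomless distribution, and samples $x\in\mathcal X$ of that class are independent and identically distributed given $y$. We write $(x,x^+)$ for two samples of one class. Fix $q\in\{1,2\}$. A \emph{network} is any measurable $f:\mathcal X\to\R^n$ with $\E\|f(x)\|^q<\infty$, and we set $d_f(x,x')=\|f(x)-f(x')\|^q$. The case $q=1$ is used by \citet{hermans} and \citet{xu22}, and $q=2$ by \citet{schroff}. Logarithms are natural, and $c,C>0$ denote absolute constants that may change between occurrences.

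\subsection{Triplet Loss and Hard Negative Mining}
A batch has $P\ge3$ independent classes with $K\ge2$ samples each, so $N=PK$. Put $M=P-1$. For an anchor in the batch, let $d^+$ be its largest $d_f$-distance to a sample of its own class, and $d^-$ its smallest $d_f$-distance to a sample of another class. For a margin $\alpha>0$, define
\[
\mathcal L(f)=\E[\alpha+d^+-d^-]_+,\qquad \Delta(f)=\E d^+-\E d^-.
\]

\begin{definition}
\textbf{Spread, alignment, and mining gain}. Let $x,x^{(1)},\dots,x^{(M)}$ be independent samples. The spread of $f$ is $S(f)=\E\,d_f(x,x^{(1)})$. We call $f$ collapsed if $S(f)=0$, that is, if $f$ is almost surely constant. Otherwise its alignment and mining gain are
\[
a(f)=1-\frac{\E\,d_f(x,x^+)}{S(f)},\qquad
g(f)=1-\frac{\E\min_{j\le M}d_f(x,x^{(j)})}{S(f)}.
\]
\end{definition}

Keeping only one positive, and one negative from each other class, shows that
\begin{equation}\label{eq:basic}
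\mathcal L(f)-\alpha\ \ge\ \Delta(f)\ \ge\ \big(g(f)-a(f)\big)S(f).
\end{equation}
Both $a$ and $g$ are invariant under scaling. When estimating them we normalize $S=2^{q/2}$.

\subsection{Data Models}
\begin{definition}
\textbf{Gaussian identity model}. Let $D\ge n$ and $1>\rho_1\ge\dots\ge\rho_D\ge0$. A class is a standard Gaussian vector $y\in\R^D$. A sample has coordinates $x_i=\sqrt{\rho_i}\,y_i+\sqrt{1-\rho_i}\,\xi_i$, where $\xi$ is a fresh standard Gaussian vector.
\end{definition}
This is probabilistic linear discriminant analysis \citep{ioffe} in canonical coordinates. Since networks are arbitrary, our collapse theorem also applies when the observed image is any function of $x$.

\begin{definition}
\textbf{Maximal correlation and label noise}. The maximal correlation of a data distribution is the supremum of $\E[\phi(x)\phi(x^+)]$ over real functions $\phi$ of mean $0$ and variance $1$. In the label noise model with parameter $\rho$, the class $y$ is uniform on $[0,1]$. Each sample equals $y$ with probability $\sqrt\rho$ and is otherwise a fresh uniform point.
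\end{definition}
Under label noise, $x^+=x$ with probability $\rho$, and the two are independent otherwise. The maximal correlation is thus $\rho$, and every non-collapsed network has alignment $\rho$.

\subsection{Tools from Harmonic Analysis}
We use four classical facts.

\emph{Hilbert space lift.} There are a separable Hilbert space $H$ and a continuous $\psi:\R^n\to H$ with $\|\psi(z)-\psi(z')\|^2=\|z-z'\|^q$ \citep{schoenberg}. For $q=2$ we take the identity. The \emph{lift} of $f$ is $h=\sqrt{2/S}\,(\psi(f)-\E\psi(f))$. It satisfies $\E h=0$ and $\E\|h\|^2=1$. Hence, for any pair $(x,x')$ whose two marginals are the data law,
\begin{equation}\label{eq:lift}
1-\E\,d_f(x,x')/S=\E\ip{h(x)}{h(x')}.
\end{equation}

\emph{Hermite expansion.} Let $(x_i,x_i')$ be independent pairs of jointly Gaussian standard variables with correlations $r_i\in[-1,1]$. If a square-integrable Hilbert-valued function $\chi$ has orthonormal Hermite coefficients $\hat\chi(\nu)$, then \citep[Chapter 11]{odonnell}
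\begin{equation}\label{eq:hermite}
\E\ip{\chi(x)}{\chi(x')}=\sum_\nu\|\hat\chi(\nu)\|^2\prod_ir_i^{\nu_i}.
\end{equation}

\emph{Spherical harmonics.} Let $m\ge3$. Consider the operator that averages a function on $\mathbb S^{m-1}$ over the points having inner product $t$ with a given point. By the Funk--Hecke and Laplace formulas \citep[Chapter 2]{atkinson}, it multiplies harmonics of degree $j$ by $G_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{m-2}$. In particular,
\begin{equation}\label{eq:gegen}
G_0=1,\qquad G_1(t)=t,\qquad |G_j(t)|\le\min\Big\{1,\ t^2+\frac1{m-1}\Big\}\quad(j\ge2).
\end{equation}

\emph{Welch bound.} Let $t$ be the inner product of two independent copies of a random unit vector $u\in\R^n$. Then $\E t^j=\|\E u^{\otimes j}\|^2\ge0$ for every $j$, and for $1\le k\le n$ \citep{welch}
\begin{equation}\label{eq:welch}
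\E t^2\ge\frac1n,\qquad \E t^{2k}\ge\binom{n+k-1}{k}^{-1}\ge\Big(\frac k{2en}\Big)^k.
\end{equation}

\section{Theory and Proofs}
\subsection{Overview and Problem Setup}
In the Gaussian model put $V=\sum_{i\le n}\rho_i^2$. We let $n\to\infty$, allow all other parameters to depend on $n$, and assume for a fixed $\kappa$ that
\begin{equation}\label{eq:regime}
N\to\infty,\qquad\log N=o(n),\qquad\log K=o(\log N),\qquad n\rho_1^2\le\kappa V.
\end{equation}
The last condition says that no coordinate dominates. It holds with $\kappa=1$ when $\rho_1=\dots=\rho_n$. There is no upper bound on $D$.

By (\ref{eq:basic}), collapse follows if $g>a$ for every network. We split the alignment into a linear and a nonlinear part. Above the threshold, the nonlinear part is $O(\log N/n)$, and \textbf{Theorem \ref{thm:gain}} shows that $g$ is always much larger than that. \textbf{Lemma \ref{lem:rank}} shows that the linear part essentially involves only $n$ directions of the input. \textbf{Lemma \ref{lem:tournament}} then finds a negative that matches the anchor in those directions better than a positive does.

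\subsection{A Lower Bound on the Mining Gain}
In this subsection the data distribution is arbitrary. We first show that a network with small gain has nearly orthogonal outputs close to a sphere.

\begin{lemma}\label{lem:sphere}
Let $S=2^{q/2}$, and let $Z,Z'$ be independent copies of $f(x)$. There are $\bar z\in\R^n$ and a measurable $u:\R^n\to\mathbb S^{n-1}$ such that
\[
\E\big|\|Z-Z'\|^q-S\big|+\E\|Z-\bar z-u(Z)\|+\E|\ip{u(Z)}{u(Z')}|\le Cg.
\]
\end{lemma}
\begin{proof}
For independent copies $Z_0,\dots,Z_3$, write $d_{ij}=\|Z_i-Z_j\|^q$. As $M\ge2$, we have $Sg\ge S-\E\min(d_{01},d_{02})=\frac12\E|d_{01}-d_{02}|$. Therefore
\[
\E|d_{01}-S|\le\E|d_{01}-d_{23}|\le\E|d_{01}-d_{02}|+\E|d_{02}-d_{23}|\le4Sg\le8g.
\]
For either value of $q$, this gives $\delta:=\E\big|\|Z-Z'\|-\sqrt2\big|\le8g$.

Choose $z_0$ with $\E\big|\|Z-z_0\|-\sqrt2\big|\le\delta$. Let $Y=Z$ if $\|Z-z_0\|\le3$ and $Y=z_0$ otherwise, and define $Y'$ likewise. Since $r\le2(r-\sqrt2)$ for $r\ge3$, we have $\E\|Z-Y\|\le2\delta$. Thus $\E\big|\|Y-Y'\|-\sqrt2\big|\le5\delta$. Because $\|Y-Y'\|\le6$, it follows that $\E\big|\|Y-Y'\|^2-2\big|\le40\delta$.

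Put $\bar z=\E Y$ and $v=\E\|Y-\bar z\|^2$. Averaging inside the absolute value over $Y'$, and then over both variables, gives
\[
\E\big|\|Y-\bar z\|^2+v-2\big|\le40\delta,\qquad|2v-2|\le40\delta.
\]
Hence $\E\big|\|Y-\bar z\|-1\big|\le60\delta$. Let $u(Z)$ be the direction of $Y-\bar z$, or a fixed unit vector if $Y=\bar z$. Then $\E\|Z-\bar z-u(Z)\|\le62\delta$, so $\E\big|\|u(Z)-u(Z')\|-\sqrt2\big|\le125\delta$. Finally, unit vectors satisfy $|\ip u{u'}|\le2\big|\|u-u'\|-\sqrt2\big|$.
\end{proof}

The next proof adapts the polynomial method for spherical codes \citep{dgs} to random samples from an arbitrary distribution.

\begin{theorem}\label{thm:gain}
For every data distribution and every non-collapsed network into $\R^n$:
\begin{enumerate}
\item[(a)] $g\ge c\sqrt{\min(M,n)}/n$;
\item[(b)] $g\ge c\sqrt{k/n}$ for each integer $1\le k\le n$ with $M\ge(66n/k)^k$.
\end{enumerate}
\end{theorem}
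\begin{proof}
Fix $z\in\R^n$, and let $Z_1,\dots,Z_M$ be independent copies of $Z=f(x)$. Put
\[
\bar d(z)=\E\|z-Z\|^q,\qquad Y_j=\bar d(z)-\|z-Z_j\|^q,\qquad Y^*=\max_jY_j,\qquad\gamma(z)=\E Y^*.
\]
Then $\gamma\ge0$ and $\E\gamma(Z)=Sg$. The $Y_j$ have mean zero, so Jensen's inequality gives $\E[-Y_1]_+=\E[Y_1]_+\le\E\max(Y_1,Y_2)\le\gamma(z)$. It follows that $\E[Y^*]_+\le2\gamma(z)$. For $r>4\gamma(z)$, Markov's inequality gives $\PP(Y^*\le r)\ge\frac12$. Splitting according to the first index with $Y_j>r$ then gives $\PP(Y^*>r)\ge\frac M2\PP(Y_1>r)$. Integrating over $r$,
\begin{equation}\label{eq:tail}
\E[Y_1-4\gamma(z)]_+\le4\gamma(z)/M.
\end{equation}

By \textbf{Lemma \ref{lem:sphere}} and Markov's inequality, there is an absolute constant $C_1$ such that
\[
\mathcal G=\{z:\ \gamma(z)+|\bar d(z)-S|+\|z-\bar z-u(z)\|\le C_1g\}
\]
has probability at least $\frac12$. We may assume $C_1g\le1$, as otherwise both claims hold. Put $\varepsilon=34C_1g$. Let $z,z'\in\mathcal G$ and $t=\ip{u(z)}{u(z')}$. If $t\ge0$, then
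\[
\|z-z'\|^q\le(2-2t)^{q/2}+12C_1g\le S-t/2+12C_1g.
\]
So for either sign of $t$ we have $[t-\varepsilon]_+\le2[\bar d(z)-\|z-z'\|^q-4\gamma(z)]_+$. From now on, draw $z,z'$ independently from the law of $Z$ conditioned on $\mathcal G$. Then (\ref{eq:tail}) yields
\begin{equation}\label{eq:code}
\E[t-\varepsilon]_+\le16C_1g/M\le\varepsilon/M.
\end{equation}

For (a), let $b=\min(M,n)^{-1/2}$. The claim holds if $\varepsilon>b/2$. Otherwise consider
\[
(t-\varepsilon)(t+b)^2=t^3+(2b-\varepsilon)t^2+b(b-2\varepsilon)t-\varepsilon b^2.
\]
Its mean is at least $b/n-\varepsilon b^2$, by (\ref{eq:welch}) and the nonnegativity of the moments of $t$. By (\ref{eq:code}), its mean is at most $4\varepsilon/M\le4\varepsilon b^2$. Thus $\varepsilon\ge1/(5bn)$, which proves (a). In particular $\varepsilon>0$.

For (b), let $\beta=\sqrt{k/(2en)}$ and suppose $\varepsilon\le\beta/2$. Monotonicity and the mean value theorem give
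\[
(t+\varepsilon)^{2k+1}\le(2\varepsilon)^{2k+1}+(2k+1)4^k[t-\varepsilon]_+.
\]
Take means. On the left, all binomial terms have nonnegative mean, and we keep only the one containing $t^{2k}$. By (\ref{eq:welch}) and (\ref{eq:code}),
\[
(2k+1)\varepsilon\beta^{2k}\le2\varepsilon\beta^{2k}+(2k+1)4^k\varepsilon/M.
\]
This forces $M\le3(8en/k)^k<(66n/k)^k$, a contradiction. So $\varepsilon>\beta/2$.
\end{proof}

\begin{corollary}\label{cor:any}
Let $\Gamma(M,n)$ be the largest of the lower bounds in \textbf{Theorem \ref{thm:gain}}. For any data with maximal correlation $\rho$, every network satisfies $\Delta(f)\ge(\Gamma-\rho)S(f)$. In particular, only collapsed networks minimize $\mathcal L$ when $\rho<\Gamma$. Moreover, if $M\to\infty$ and $\log M=o(n)$, then
\begin{equation}\label{eq:dominates}
\frac{\log M}n=o\big(\Gamma(M,n)\big).
\end{equation}
\end{corollary}
\begin{proof}
Expanding (\ref{eq:lift}) in an orthonormal basis of $H$ gives $a\le\rho$, and (\ref{eq:basic}) gives the first two claims. For the last, let $L=\log M$. If $L\le n^{1/3}$, part (a) gives $n\Gamma/L\ge c\min(e^{L/2}/L,\,n^{1/6})\to\infty$. Otherwise take $k=\lfloor n(L/n)^{4/3}\rfloor\ge\lfloor n^{1/9}\rfloor$. Then $k\log(66n/k)=o(L)$, so part (b) applies and gives $\Gamma\ge c(L/n)^{2/3}$.
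\end{proof}

\subsection{The Linear Part of a Network}
We now turn to the Gaussian model. The \emph{linear part} of $f$ is the operator $A:\R^D\to H$ defined by $Av=\E[\ip vx\,h(x)]$. By Bessel's inequality, its Hilbert--Schmidt norm satisfies $\|A\|_F\le1$. With $\Lambda=\mathrm{diag}(\rho_1,\dots,\rho_D)$, equations (\ref{eq:lift}) and (\ref{eq:hermite}) give
\begin{equation}\label{eq:align}
a\le\|A\Lambda^{1/2}\|_F^2+\rho_1^2.
\end{equation}

\begin{lemma}\label{lem:rank}
There is an orthogonal projection $\Pi$ of rank $n$ on $\R^D$ with $\|A-A\Pi\|_F^2\le C\sqrt g$.
\end{lemma}
\begin{proof}
For $q=2$, the operator $A$ has rank at most $n$. Let $q=1$ and $S=\sqrt2$. Take $\bar z$ and $u$ from \textbf{Lemma \ref{lem:sphere}}, and abbreviate $u(f(x))$ to $u_x$. Put $h_0(x)=\sqrt{2/S}\,\psi(\bar z+u_x)$ and $A_0v=\E[\ip vx\,h_0(x)]$. Bessel's inequality gives
\[
\|A-A_0\|_F^2\le(2/S)\,\E\|f(x)-\bar z-u_x\|\le Cg.
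\]
Let $x'$ be an independent copy of $x$, and let $t=\ip{u_x}{u_{x'}}$. Then
\[
\tfrac12\|h_0(x)-h_0(x')\|^2=\sqrt{1-t}=1-t/2-R(t),\qquad R(t)=\tfrac12\big(1-\sqrt{1-t}\big)^2.
\]
A function of only one of $x,x'$ has mean zero after multiplication by $\ip vx\ip v{x'}$. Therefore
\begin{equation}\label{eq:A0}
\|A_0v\|^2=\E\big[\ip vx\ip v{x'}\,(t/2+R(t))\big].
\end{equation}
Choose $\Pi$ so that its range contains the rows of the $n\times D$ matrix $\E[u_xx^\top]$. For $v\in\ker\Pi$, the term $t/2$ contributes nothing to (\ref{eq:A0}).

On $[-1,1]$ we have $0\le R(t)\le|t|$, and $R(t)=\sum_{j\ge2}c_jt^j$ with $c_j\ge0$ and $\sum_jc_j=\frac12$. Thus $R(t)=\ip{\chi(x)}{\chi(x')}$ for $\chi(x)=\bigoplus_j\sqrt{c_j}\,u_x^{\otimes j}$. Let $w_j=\sum_{|\nu|=j}\|\hat\chi(\nu)\|^2$, so that $\sum_jw_j=\frac12$. Summing (\ref{eq:A0}) over an orthonormal basis of $\ker\Pi$ gives $\|A_0-A_0\Pi\|_F^2\le w_1$.

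By \textbf{Lemma \ref{lem:sphere}}, $w_0=\E R(t)\le Cg$. Since $0<g\le1$, we may apply (\ref{eq:hermite}) with every correlation equal to $-\sqrt g$. As $R\ge0$, we get $0\le w_0-\sqrt g\,w_1+g$. Hence $w_1\le C\sqrt g$, and $\|A-A\Pi\|_F^2\le2\|A-A_0\|_F^2+2w_1\le C\sqrt g$.
\end{proof}

\subsection{Imitating a Positive by a Tournament}
The nearest negative is at least as close to the anchor as a negative selected by any other rule. We use a rule whose transition operator can be diagonalized exactly.

Let $\tau(m,J)$ be the maximum of $J$ independent copies of a coordinate of a uniform point of $\mathbb S^{m-1}$. If $J\to\infty$ and $\log J=o(m)$, then
\begin{equation}\label{eq:max}
\E\tau\ge(1-o(1))\sqrt{2\log J/m},\qquad\E\tau^2\le C\log J/m.
\end{equation}
To see this, represent the points as normalized Gaussian vectors. With probability tending to one, all $J$ norms are $(1+o(1))\sqrt m$ and the largest first coordinate is $(1+o(1))\sqrt{2\log J}$. Together with $\E[-\tau]_+\le m^{-1/2}$, this gives the first bound. The second follows by integrating the spherical cap bound $\PP(|\tau|>r)\le\min(1,2Je^{-mr^2/2})$.

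\begin{lemma}\label{lem:tournament}
Let $\Pi_1,\dots,\Pi_B$ be the orthogonal projections onto mutually orthogonal subspaces of $\R^D$ of dimensions $m_b\ge3$. Let $M_1,\dots,M_B$ be positive integers with product at most $M$. Put $\tau_b=\tau(m_b,M_b)$, $\lambda_b=\E\tau_b$, and $\sigma=\max_b\big(\E\tau_b^2+\frac1{m_b-1}\big)$. Then
\[
g\ge\sum_{b=1}^B\lambda_b\|A\Pi_b\|_F^2-(3B+1)\sigma.
\]
\end{lemma}
\begin{proof}
Write $\omega_b(x)=\Pi_bx/\|\Pi_bx\|$. A standard Gaussian vector is determined by its directions $\omega_1,\dots,\omega_B$ and a remainder, consisting of the norms $\|\Pi_bx\|$ and the component orthogonal to all $B$ subspaces. These $B+1$ pieces are independent, and the directions are uniform.

Enter $M_1\cdots M_B$ of the independent negatives in a tournament. In round $b$, divide the survivors into consecutive groups of size $M_b$. From each group, keep the member whose $b$th direction has the largest inner product with $\omega_b(x)$. Let $x'$ be the final winner.

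Round $b$ inspects only the $b$th directions. So, given $x$, the pieces of $x'$ are independent, and its remainder has the original law. Its $b$th direction has inner product distributed as $\tau_b$ with $\omega_b(x)$, and is uniform given that inner product.

Consequently the operator $\mathsf T\phi(x)=\E[\phi(x')\mid x]$ vanishes on the orthogonal complement of the functions of $(\omega_1,\dots,\omega_B)$. It multiplies a product of spherical harmonics of degrees $j_1,\dots,j_B$ by $\prod_b\E G_{j_b}(\tau_b)$, where the $b$th factor is taken in dimension $m_b$. In particular, $\mathsf T$ is self-adjoint and fixes constants, so $x'$ is exactly standard Gaussian. The coordinates of $\sqrt{m_b}\,\omega_b$ in an orthonormal basis of the $b$th subspace are orthonormal eigenfunctions with eigenvalue $\lambda_b\in[0,\sqrt\sigma]$. By (\ref{eq:gegen}), every eigenvalue with $\sum_bj_b\ge2$ has absolute value at most $\sigma$.

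Define $\tilde A_bv=\sqrt{m_b}\,\E[\ip v{\omega_b(x)}h(x)]$. Using (\ref{eq:lift}), $\E h=0$, and $\E\|h\|^2=1$, we obtain
\[
g\ge\E\ip{h(x)}{\mathsf Th(x)}\ge\sum_b\lambda_b\|\tilde A_b\|_F^2-\sigma.
\]
The $m_b$ coordinates of $\Pi_bx-\sqrt{m_b}\,\omega_b$ are orthogonal functions, each of squared norm
\[
\frac{\E(\|\Pi_bx\|-\sqrt{m_b})^2}{m_b}\le\frac{\E(\|\Pi_bx\|^2-m_b)^2}{m_b^2}=\frac2{m_b}\le2\sigma.
\]
Bessel's inequality gives $\|A\Pi_b-\tilde A_b\|_F\le\sqrt{2\sigma}$. Both operators have Hilbert--Schmidt norm at most $1$, so their squared norms differ by at most $3\sqrt\sigma$. Replacing $\tilde A_b$ by $A\Pi_b$ therefore costs at most $3\sigma$ for each $b$.
\end{proof}

\subsection{The Critical Batch Size}
We can now prove our main result.

\begin{theorem}\label{thm:collapse}
In the Gaussian identity model, assume (\ref{eq:regime}) and $\log N\ge(1+\epsilon)I_n$ for a fixed $\epsilon>0$. For all large $n$, every network $f:\R^D\to\R^n$ satisfies
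\[
\mathcal L(f)-\alpha\ \ge\ \Delta(f)\ \ge\ \frac{\log N}n\,S(f).
\]
Thus the minimizers of $\mathcal L$ are exactly the collapsed networks.
\end{theorem}
\begin{proof}
Let $f$ be non-collapsed. All estimates below are uniform in $f$ and $D$. Put $L=\log M$ and $s=\sqrt{L/n}$. By (\ref{eq:regime}), $L=(1+o(1))\log N$. Hence
\begin{equation}\label{eq:V}
V/2\le I_n\le(1+o(1))L/(1+\epsilon),\qquad\rho_1^2\le\kappa V/n=O(s^2).
\end{equation}
Fix $\theta\in(0,\frac14]$ and an integer $B$, depending only on $\epsilon$ and $\kappa$, such that
\begin{equation}\label{eq:choice}
\frac{(1+3\theta)^2(1+2\kappa/B)}{1+\epsilon}+\theta<1.
\end{equation}

Take $\Pi$ from \textbf{Lemma \ref{lem:rank}}. Choose an orthonormal basis $v_1,\dots,v_n$ of its range that diagonalizes $\Pi\Lambda\Pi$, with eigenvalues in decreasing order. By Cauchy interlacing, the $i$th eigenvalue is at most $\rho_i$. Divide $\{1,\dots,n\}$ into $B$ consecutive blocks whose sizes $m_1\ge\dots\ge m_B$ differ by at most one. Let $r_b$ be the largest $\rho_i$ in block $b$, and let $\Pi_b$ project onto the span of the corresponding $v_i$. Then
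\begin{equation}\label{eq:blocks}
\Pi\Lambda\Pi\preceq\sum_br_b\Pi_b,\qquad\sum_bm_br_b^2\le m_1\rho_1^2+V\le(1+2\kappa/B)V.
\end{equation}
For the second estimate, note that $m_{b+1}r_{b+1}^2$ is at most the sum of $\rho_i^2$ over block $b$.

Set
\[
M_b=\Big\lfloor\exp\Big(\tfrac12(1+3\theta)^2m_br_b^2+\theta L/B\Big)\Big\rfloor.
\]
By (\ref{eq:V}), (\ref{eq:choice}) and (\ref{eq:blocks}), $\prod_bM_b\le M$ for large $n$. Also $M_b\to\infty$ and $\log M_b\le L=o(m_b)$. So (\ref{eq:max}) gives $\lambda_b\ge(1+2\theta)r_b$ and $\sigma=O(s^2)$. \textbf{Lemma \ref{lem:tournament}} and (\ref{eq:blocks}) now yield
\[
g\ge(1+2\theta)\|A\Pi\Lambda^{1/2}\|_F^2-O(s^2).
\]
Combining this with (\ref{eq:align}) and \textbf{Lemma \ref{lem:rank}},
\begin{align*}
a&\le(1+\theta)\|A\Pi\Lambda^{1/2}\|_F^2+(1+\theta^{-1})\rho_1\|A-A\Pi\|_F^2+\rho_1^2\\
&\le\frac{1+\theta}{1+2\theta}\,g+O\big(s\sqrt g+s^2\big).
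\end{align*}
By (\ref{eq:dominates}), $s^2=o(g)$ uniformly in $f$, so the error term is $o(g)$. For large $n$ we conclude that
\begin{equation}\label{eq:gap}
g-a\ge\frac\theta2\,g\ge\frac{\log N}n.
\end{equation}
The theorem follows from (\ref{eq:basic}).
\end{proof}

\begin{theorem}\label{thm:learn}
In the Gaussian identity model, assume (\ref{eq:regime}) and $\log N\le(1-\epsilon)I_n$ for a fixed $\epsilon\in(0,1)$. Then a suitable scalar multiple $f$ of the normalized linear map
\[
f_0(x)=\frac{(\sqrt{\rho_1}x_1,\dots,\sqrt{\rho_n}x_n)}{\|(\sqrt{\rho_1}x_1,\dots,\sqrt{\rho_n}x_n)\|}
\]
satisfies $\mathcal L(f)/\alpha\to0$.
\end{theorem}
Appendix A contains the proof. Together, \textbf{Theorems \ref{thm:collapse}} and \textbf{\ref{thm:learn}} establish (\ref{eq:headline}).

\subsection{Collapse under Stochastic Gradient Descent}
A lower bound on $\Delta$ also controls training. Let $f_t=W_t\varphi_t$, where $W_t$ is the last layer and $\|\varphi_t(x)\|\le1$. The feature map $\varphi_t$ may depend in any way on earlier batches, so the other layers may have any architecture and optimizer. Starting from a fixed $W_0$, step $t$ draws a fresh batch and sets $W_{t+1}=W_t-\eta\nabla_t$. Here $\nabla_t$ is the gradient in $W$ of the batch-hard loss averaged over the anchors. Ties are broken arbitrarily, the hinge is given any slope in $[0,1]$ at zero, and the norm is given gradient zero at zero.

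\begin{theorem}\label{thm:sgd}
For any data and $0<\delta\le1$, let $T_*$ be the first time at which $\Delta(f_t)<\delta S(f_t)$. If $q=2$ and $\eta\le\delta/48$, then
\[
\E\sum_{t<T_*}S(f_t)\le\frac{\|W_0\|_F^2}{2\eta\delta}.
\]
In particular, $S(f_t)\to0$ almost surely on $\{T_*=\infty\}$. If $q=1$, then for every $\eta>0$ and $T\ge1$,
\[
\frac1T\,\E\sum_{t<\min(T,T_*)}S(f_t)\le\frac{\|W_0\|_F^2}{2\eta\delta T}+\frac{8\eta}\delta.
\]
In the setting of \textbf{Theorem \ref{thm:collapse}}, $T_*=\infty$ for $\delta=(\log N)/n$.
\end{theorem}
\begin{proof}
Condition on the past at a time $t<T_*$. Distances are homogeneous of degree $q$ in $W$. So one anchor's gradient has inner product $qb(d^+-d^-)$ with $W_t$, where $b\in[0,1]$ is the slope of the hinge. Since $b=1$ whenever $d^+\ge d^-$, we get $\E\ip{\nabla_t}{W_t}\ge q\Delta(f_t)$.

For $q=2$, one anchor's gradient has norm at most $4(\sqrt{d^+}+\sqrt{d^-})$. As $\E d^-\le S$, convexity gives $\E\|\nabla_t\|_F^2\le32(\Delta+2S)\le96\Delta/\delta$. Thus
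\[
\E\|W_{t+1}\|_F^2\le\|W_t\|_F^2-4\eta\Delta+96\eta^2\Delta/\delta\le\|W_t\|_F^2-2\eta\delta S(f_t).
\]
For $q=1$ we have $\|\nabla_t\|_F\le4$, and hence $\E\|W_{t+1}\|_F^2\le\|W_t\|_F^2-2\eta\delta S(f_t)+16\eta^2$. In each case, sum over $t<\min(T,T_*)$ and take expectations. For $q=2$, let $T\to\infty$.
\end{proof}

\subsection{Forbidding Collapsed Networks}
\citet{xu22} suggest excluding collapsed functions from the optimization. A natural way to do so is to require $S(f)=1$. We show that above the threshold this removes the symptom without restoring learning. Our comparison network hashes its input into the polynomial code of \citet{devore}.

\begin{lemma}\label{lem:hash}
Suppose the data law is atomless, $n\ge16$, and $N\le n^k$ for an integer $k\ge1$. There is a network into $\mathbb S^{n-1}$ with $d_f\le2^{q/2}$ everywhere and $\E d^-\ge2^{q/2}(1-10k/\sqrt n)$.
\end{lemma}
\begin{proof}
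Choose a prime $p\in[\sqrt n/2,\sqrt n]$. If $4k\ge p$, a constant network suffices. Otherwise, assign to each polynomial over $\mathbb F_p$ of degree at most $4k$ the indicator vector of its graph, divided by $\sqrt p$. This gives $p^{4k+1}\ge Np$ unit vectors in $\R^{p^2}\subseteq\R^n$, with pairwise inner products in $[0,4k/p]$. Map the cells of a partition of $\mathcal X$ into sets of equal probability bijectively to these vectors. Some negative shares the anchor's cell with probability at most $1/p$. The largest inner product between the anchor and a negative therefore has mean at most $(4k+1)/p\le10k/\sqrt n$. Finally, $(2-2t)^{q/2}\ge2^{q/2}(1-t)$ on $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:forbid}
Assume the hypotheses of \textbf{Theorem \ref{thm:collapse}}, and let $N\le n^k$ for a fixed integer $k$. Suppose $S(f)=1$ and $\mathcal L(f)$ is within $n^{-1/2}$ of the infimum over networks of spread $1$. Then $a(f)=O(n^{-1/2})$, and the linear part of $f$ satisfies $\|A\|_F\to0$.
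\end{theorem}
\begin{proof}
For large $n$, the network of \textbf{Lemma \ref{lem:hash}} has spread at least $\E d^-\ge1$, and $\E[d^+-d^-]_+\le20k/\sqrt n$. Scaling it down to spread $1$ gives loss at most $\alpha+20k/\sqrt n$. By (\ref{eq:basic}) and (\ref{eq:gap}), $a(f)\le g(f)=O(n^{-1/2})$. Apply \textbf{Lemma \ref{lem:tournament}} with $B=1$, $M_1=M$, and the projection of \textbf{Lemma \ref{lem:rank}}. By (\ref{eq:max}),
\[
\|A\|_F^2\le\frac{g+4\sigma}{\lambda_1}+C\sqrt g=O\Big(\frac1{\sqrt{\log N}}+\sqrt{\frac{\log N}n}+n^{-1/4}\Big)\to0.\qedhere
\]
\end{proof}

For comparison, the single coordinate $x_1$ has alignment at least $\rho_1/2$, which here has order $\sqrt{I_n/n}$. If $I_n\to\infty$, the constrained optimizers retain a vanishing fraction of it. For $q=2$, the quantity $\|A\|_F^2$ is the share of the embedding's variance explained by linear regression on $x$.

\textbf{Lemma \ref{lem:hash}} also shows that \textbf{Corollary \ref{cor:any}} has the right order for polynomial batches. If $M\ge n$, all data with maximal correlation $\rho<c/\sqrt n$ collapse. Under label noise with $K=2$, $N\le n^k$ and $\rho>10k/\sqrt n$, the hashing network has $\Delta<0$, so a small multiple of it has loss below $\alpha$.

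\subsection{Exponentially Large Batches}
For a fixed maximal correlation, the worst case over all data is a packing problem. Let $\mathcal A(n,r)$ be the largest number of unit vectors in $\R^n$ with pairwise inner products at most $r$.

\begin{theorem}\label{thm:codes}
Let $q=2$, $0<\alpha\le4$ and $0<\rho<1$, and consider networks into the unit ball of $\R^n$.
\begin{enumerate}
\item[(a)] Let $\rho<r<1$. For any data with maximal correlation at most $\rho$, every network with $\mathcal L(f)\le\alpha$ has
\[
S(f)\le\frac{12}{r-\rho}\sqrt{\mathcal A(n,r)/P}.
\]
\item[(b)] Let $0\le r<\rho$, $K=2$ and $N\le\frac12(\rho-r)\mathcal A(n,r)$. Under label noise with parameter $\rho$, some network has $\mathcal L(f)\le\alpha-\alpha(\rho-r)/4$. Every such network has $S(f)\ge\alpha(\rho-r)/4$.
\end{enumerate}
\end{theorem}
Appendix B contains the proof. Up to an arbitrarily small change in $\rho$, the batch size that forces vanishing spread for all such data is therefore $\mathcal A(n,\rho)$. This number lies between $(1-\rho^2)^{-n/2+o(n)}$ \citep{shannon} and $(1-\rho)^{-n/2+o(n)}$ \citep{rankin}.

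\section{Illustrative Examples}
Take $K=2$ and $\rho_1=\dots=\rho_D=\rho$. The critical batch size is then $(1-\rho^2)^{-(1+o(1))n/2}$. Equivalently, the critical correlation is $(1+o(1))\sqrt{2\log N/n}$.

\emph{A large batch that works.} Let $\rho=n^{-1/3}$, so that $I_n\sim n^{1/3}/2$. By \textbf{Theorem \ref{thm:learn}}, the optimal loss is $o(\alpha)$ even when $N=2n^{100}$.

\emph{A small batch that collapses.} Let $\rho^2=(\log n)/(2n)$, so that $I_n\sim\frac14\log n$. By \textbf{Theorem \ref{thm:collapse}}, a batch of size about $\sqrt n$ already forces collapse.

\emph{Collapse caused by dimension alone.} Let $\rho=n^{-1/3}$, $D=4n$ and $\log N\sim n^{1/3}$. In dimension $4n$, a normalized linear map has loss $o(\alpha)$, so the data contain enough information to separate the classes. In dimension $n$, no network improves on a constant.

\section{Discussion}
\subsection{Insights on Network Collapse}
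Our results confirm the qualitative prediction of \citet{xu22} that large batches and small dimensions promote collapse. The first two examples show that the quantitative criterion $N\gg n$ is neither sufficient nor necessary. The quantities to compare are $\log N$ and $I_n$.

At $n=128$ with equal correlations, the equation $\log N=I_n$ gives $\rho\approx0.25$ for $N=72$ and $\rho\approx0.33$ for $N=2000$. These figures come from an asymptotic formula and are only illustrative. They indicate how a batch of thousands can fail on features that suffice for a batch of $72$.

The theorems also distinguish between remedies. Above the threshold, a richer architecture cannot help, and fixing the spread does not restore alignment. Raising $n$ helps to the extent that it raises $I_n$. Another option is to keep a large batch but mine within sub-batches smaller than $e^{(1-\epsilon)I_n}$, since the expected loss then depends only on the sub-batch.

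\subsection{Limitations and Future Work}
We analyze the population loss with fresh classes, so memorization of a finite training set lies outside \textbf{Theorem \ref{thm:collapse}}. \textbf{Theorems \ref{thm:gain}} and \textbf{\ref{thm:sgd}} hold for arbitrary data, but the sharp threshold uses the Gaussian model and (\ref{eq:regime}). We have not determined the exact Gaussian threshold when $\log N$ is proportional to $n$, or when a few coordinates dominate.

\textbf{Theorem \ref{thm:learn}} shows that a good network exists below the threshold. It does not show that training finds one. \textbf{Theorem \ref{thm:sgd}} requires an unnormalized linear last layer, whereas \textbf{Theorem \ref{thm:collapse}} includes normalized networks.

\section{Conclusion}
We have located the batch size at which hard negative mining makes collapse optimal in the Gaussian identity model. At $\log N=I_n$, the optimal loss jumps from nearly zero to that of a constant network. The reason is that a batch of this size contains a negative that resembles the anchor as closely as a positive does in any $n$ given directions, and nonlinear features cannot make up the difference.

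\begin{thebibliography}{99}
\bibitem[Arvanitakis et~al.(2026)]{arvanitakis} Arvanitakis, D.; Chatziafratis, V.; and Luo, Y. 2026. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. In \emph{ICML}. arXiv:2605.03346.
\bibitem[Atkinson and Han(2012)]{atkinson} Atkinson, K.; and Han, W. 2012. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.
\bibitem[Chechik et~al.(2005)]{chechik} Chechik, G.; Globerson, A.; Tishby, N.; and Weiss, Y. 2005. Information bottleneck for Gaussian variables. \emph{JMLR}, 6: 165--188.
\bibitem[Delsarte et~al.(1977)]{dgs} Delsarte, P.; Goethals, J.-M.; and Seidel, J.~J. 1977. Spherical codes and designs. \emph{Geometriae Dedicata}, 6: 363--388.
\bibitem[DeVore(2007)]{devore} DeVore, R.~A. 2007. Deterministic constructions of compressed sensing matrices. \emph{Journal of Complexity}, 23: 918--925.
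\bibitem[Hermans et~al.(2017)]{hermans} Hermans, A.; Beyer, L.; and Leibe, B. 2017. In defense of the triplet loss for person re-identification. arXiv:1703.07737.
\bibitem[Ioffe(2006)]{ioffe} Ioffe, S. 2006. Probabilistic linear discriminant analysis. In \emph{ECCV}, 531--542.
\bibitem[Jiang et~al.(2025)]{jiang} Jiang, R.; Nguyen, T.; Aeron, S.; and Ishwar, P. 2025. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. \emph{TMLR}. arXiv:2311.05139.
\bibitem[Levi et~al.(2021)]{levi} Levi, E.; Xiao, T.; Wang, X.; and Darrell, T. 2021. Rethinking preventing class-collapsing in metric learning with margin-based losses. In \emph{ICCV}, 10316--10325.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. 2014. \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Rankin(1955)]{rankin} Rankin, R.~A. 1955. The closest packing of spherical caps in $n$ dimensions. \emph{Proceedings of the Glasgow Mathematical Association}, 2: 139--144.
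\bibitem[Robinson et~al.(2021)]{robinson} Robinson, J.; Chuang, C.-Y.; Sra, S.; and Jegelka, S. 2021. Contrastive learning with hard negative samples. In \emph{ICLR}. arXiv:2010.04592.
\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I.~J. 1938. Metric spaces and positive definite functions. \emph{Transactions of the AMS}, 44: 522--536.
\bibitem[Schroff et~al.(2015)]{schroff} Schroff, F.; Kalenichenko, D.; and Philbin, J. 2015. FaceNet: A unified embedding for face recognition and clustering. In \emph{CVPR}, 815--823.
\bibitem[Shannon(1959)]{shannon} Shannon, C.~E. 1959. Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal}, 38: 611--656.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Welch(1974)]{welch} Welch, L.~R. 1974. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20: 397--399.
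\bibitem[Willems et~al.(2003)]{willems} Willems, F.; Kalker, T.; Goseling, J.; and Linnartz, J.-P. 2003. On the capacity of a biometrical identification system. In \emph{IEEE ISIT}.
\bibitem[Wu et~al.(2017)]{wu} Wu, C.-Y.; Manmatha, R.; Smola, A.~J.; and Kr\"ahenb\"uhl, P. 2017. Sampling matters in deep embedding learning. In \emph{ICCV}. arXiv:1706.07567.
\bibitem[Xu et~al.(2022)]{xu22} Xu, A.; Hsieh, J.-Y.; Vundurthy, B.; Cohen, E.; Choset, H.; and Li, L. 2022. Mathematical justification of hard negative mining via isometric approximation theorem. arXiv:2210.11173.
\bibitem[Xu et~al.(2024)]{xu24} Xu, A.; Hsieh, J.-Y.; Vundurthy, B.; Kemp, N.; Cohen, E.; Li, L.; and Choset, H. 2024. Mathematical justification of hard negative mining via isometric approximation theorem. In \emph{ICLR}.
\bibitem[Xuan et~al.(2020)]{xuan} Xuan, H.; Stylianou, A.; Liu, X.; and Pless, R. 2020. Hard negative examples are hard, but useful. In \emph{ECCV}, 126--142.
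\end{thebibliography}

\section{Appendix A. Proof of Theorem \ref{thm:learn}}
\begin{proof}
If $\rho_1^2\le\epsilon/2$, then $2I_n\le V/(1-\epsilon/2)$. Otherwise $V\ge n\epsilon/(2\kappa)$, while $\log N=o(n)$. In both cases, for large $n$,
\begin{equation}\label{eq:rate}
\log N\le(1-\epsilon/2)V/2.
\end{equation}
In particular, $V\to\infty$ and $\log K=o(V)$. Fix $\delta\in(0,\frac18)$ with $(1-8\delta)^2/(1+\delta)\ge1-\epsilon/4$. With sums over $i\le n$, put
\[
U=\sum_i\rho_i,\qquad r=V/U,\qquad Q(x,x')=\sum_i\rho_ix_ix_i',\qquad v(x)=\sum_i\rho_i^2x_i^2.
\]
For large $n$ we have $n^{-1/2}\le\sqrt{V/n}\le r\le1$. Also $U/\rho_1\ge V/\rho_1^2\ge n/\kappa$.

Let $x$ be the anchor. Let $\mathcal E$ be the event that $|v(x)-V|\le\delta V$ and that $|Q(x',x')-U|\le\delta U$ for every $x'$ in the batch. For nonnegative weights $w_i$, Bernstein's inequality \citep[Section 2.8]{vershynin} gives
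\[
\PP\Big(\Big|\sum_iw_i(x_i^2-1)\Big|>\delta\sum_iw_i\Big)\le2\exp\Big(-c\delta^2\frac{\sum_iw_i}{\max_iw_i}\Big).
\]
Hence $\PP(\mathcal E^c)\le2(N+1)e^{-c\delta^2n/\kappa}=o(r)$.

Summing over the anchor's negatives and positives, define
\[
X=\sum_{x^-}\big[Q(x,x^-)-(1-8\delta)V\big]_++\sum_{x^+}\big[(1-2\delta)V-Q(x,x^+)\big]_+.
\]
Given $x$, each $Q(x,x^-)$ is Gaussian with mean $0$ and variance $v(x)$. Each $Q(x,x^+)$ is Gaussian with mean $v(x)$ and variance at most $v(x)$. A centered Gaussian $G$ of variance at most $w$ satisfies $\E[G-b]_+\le\sqrt w\,e^{-b^2/(2w)}$ for $b\ge0$. Bounding $\mathbf 1_{\mathcal E}$ by the indicator of $|v(x)-V|\le\delta V$ and using (\ref{eq:rate}),
\[
\E[X\mathbf 1_{\mathcal E}]\le\sqrt{2V}\Big(Ne^{-(1-\epsilon/4)V/2}+Ke^{-\delta^2V/4}\Big)=o(V).
\]

Put $t_+=(1-3\delta)r$ and $t_-=(1-7\delta)r$. On $\mathcal E$, the inner product $\ip{f_0(x)}{f_0(x')}$ is $Q(x,x')$ divided by a number in $[(1-\delta)U,(1+\delta)U]$. So all positives and negatives satisfy
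\[
\ip{f_0(x)}{f_0(x^+)}\ge t_+-2X/U,\qquad\ip{f_0(x)}{f_0(x^-)}\le t_-+2X/U.
\]
The function $\ell(t)=(2-2t)^{q/2}$ is decreasing, with $|\ell'|\ge\frac12$ on $(-1,1)$. Since $t_\pm\le1-3\delta$, there is a constant $C_\delta$ with $|\ell(t)-\ell(t_\pm)|\le C_\delta|t-t_\pm|$ on $[-1,1]$. Take $f=\beta f_0$, where
\[
\beta^q=\frac\alpha{\ell(t_-)-\ell(t_+)}\le\frac\alpha{2\delta r}.
\]
Then $\alpha+d^+-d^-=\big(d^+-\beta^q\ell(t_+)\big)+\big(\beta^q\ell(t_-)-d^-\big)$. This is at most $4C_\delta\beta^qX/U$ on $\mathcal E$, and at most $8\beta^q$ everywhere. Therefore
\[
\frac{\mathcal L(f)}\alpha\le\frac{2C_\delta}\delta\cdot\frac{\E[X\mathbf 1_{\mathcal E}]}V+\frac4\delta\cdot\frac{\PP(\mathcal E^c)}r\to0.\qedhere
\]
\end{proof}

\section{Appendix B. Proof of Theorem \ref{thm:codes}}
\begin{proof}
Write $\mathcal A=\mathcal A(n,r)$. Every network into the unit ball has $S\le2$.

For (a), we may thus assume $P\ge\mathcal A$. Take one sample from each class, including the anchor, and let $z_1,\dots,z_P$ be their embeddings minus $\E f$. These are independent and identically distributed, with $\|z_i\|^2\le4$ and $\E\|z_i\|^2=S/2$. Assign a fixed direction to the zero vector. Divide $[0,4]$ into $J=\lceil\sqrt{P/\mathcal A}\,\rceil$ equal intervals.

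Call $j\ne i$ a \emph{partner} of $i$ if $\|z_i\|^2$ and $\|z_j\|^2$ lie in the same interval and the two directions have inner product greater than $r$. Within one interval, the directions of the points without partners have pairwise inner products at most $r$. So at most $J\mathcal A$ points lack a partner. If $j$ is a partner of $i$, then
\[
\|z_i-z_j\|^2\le(1-r)\big(\|z_i\|^2+\|z_j\|^2\big)+r\big(\|z_i\|-\|z_j\|\big)^2\le2(1-r)\|z_i\|^2+4/J.
\]
All squared distances are at most $4$. By exchangeability,
\[
\E d^-\le\frac1P\sum_i\E\min_{j\ne i}\|z_i-z_j\|^2\le(1-r)S+\frac4J+\frac{4J\mathcal A}P\le(1-r)S+12\sqrt{\mathcal A/P}.
\]
On the other hand, $\E d^+\ge(1-\rho)S$, and $\mathcal L(f)\le\alpha$ implies $\E d^+\le\E d^-$ by (\ref{eq:basic}). This proves (a).

For (b), divide $[0,1]$ into $\mathcal A$ equal intervals and map them to the points of an optimal code. Then $\E d^+=(1-\rho)S\le2(1-\rho)$. Some negative shares the anchor's interval with probability at most $N/\mathcal A$, so
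\[
\E d^-\ge2(1-r)(1-N/\mathcal A)\ge2(1-r)-(\rho-r).
\]
Thus $\Delta\le-(\rho-r)$. Multiply the network by $\sqrt\alpha/2\le1$. All squared distances are now at most $\alpha$, so the argument of the hinge is nonnegative and the loss is at most $\alpha-\alpha(\rho-r)/4$. The last claim follows because every network satisfies $\mathcal L(f)\ge\alpha-\E d^-\ge\alpha-S(f)$.
\end{proof}

\end{document}
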